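# A Short Proof of the Optimality Theorem for Stochastic Safest and Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A Stochastic Safest and Shortest Path problem (S³P) asks for a policy that reaches the goal with maximal probability and, subject to this, has the least expected cost conditioned on success. The main theorem on S³Ps states that, with positive costs, two successive value iterations converge and yield such a policy. Existing arguments build a conditioned Markov decision process and rely on the theories of maximal reachability and of stochastic shortest paths. We give a direct proof that uses none of these. One induction bounds the cost iterates by the error of the probability iterates, and optimality follows by unrolling the update equation. We also recover the convergence of policy evaluation for arbitrary costs, and the convergence rate of the two iterations.

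## Introduction

When dead ends cannot be avoided, a planner must consider both its chance of success and the cost of succeeding. Teichteil-Königsbuch (2012) ranked these objectives lexicographically and called the resulting problems S³Ps. His Theorem 2 shows, by a spectral argument, that both objectives are well defined for every stationary policy. His main result, Theorem 3, gives the update equations of the algorithm `GPCI` and asserts that they converge and yield optimal policies. Its proof is omitted there because of its length and complexity.

The closest arguments that we know use a reduction. Kolobov, Mausam, and Weld (2012) delete the dead ends and the actions that lose goal probability, and reweight the remaining transitions by the optimal goal probabilities. They sketch why the result is a Stochastic Shortest Path problem (SSP), to which the theory of Bertsekas and Tsitsiklis (1991) applies. Busatto-Gaston et al. (2023) justify the same reduction in detail for unit costs, by comparing the path measures of the two models. The reduction needs the goal to remain reachable after the deletions. This is supplied by a separate theorem, that the maximal goal probability is attained (Baier and Katoen 2008, Lemma 10.102).

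In this paper, we reverse the order of the argument. We first bound the cost iterates, without exhibiting any policy (Lemma 1). The existence of a policy with maximal goal probability then follows from this bound. The proof uses no outside result on Markov chains or decision processes. Our three theorems are numbered as in the original paper.

**Goal-oriented Markov Decision Processes.** A goal-oriented MDP has a finite state set $S$, a goal set $G\subseteq S$, and a finite nonempty set $app(s)$ of actions at each state $s$. Action $a$ leads from $s$ to $s'$ with probability $T(s,a,s')$ and at cost $c(s,a,s')\in\mathbb R$. Goal states are absorbing and cost nothing. A stationary policy $\pi$ chooses an action $\pi(s)\in app(s)$ at each state. Policies are stationary unless we say otherwise.

**Notation.** Let $\bar c=\max|c|$, and let $1_G$ be the indicator of $G$. For $f:S\to\mathbb R$, put

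$$T_af(s)=\sum_{s'}T(s,a,s')f(s'),\qquad R_af(s)=\sum_{s'}T(s,a,s')\,c(s,a,s')f(s').$$

The operators $T_\pi$ and $R_\pi$ use $a=\pi(s)$ at each state $s$. Products, inequalities and limits of functions are pointwise.

## The Safest and Shortest Path Criterion

**Goal probability and goal cost.** Let $s_0=s,s_1,\dots$ be the states visited under $\pi$, and define

$$P^\pi_n(s)=\Pr(s_n\in G),\qquad W^\pi_n(s)=\mathbb E\Big[1_G(s_n)\sum_{t<n}c(s_t,\pi(s_t),s_{t+1})\Big].$$

The function $P_n^\pi$ is the *goal probability* within $n$ steps. The *goal cost* is the conditional expectation $C^\pi_n=W^\pi_n/P^\pi_n$, set to $0$ where $P^\pi_n=0$. Thus $W_n^\pi=P_n^\pi C_n^\pi$ everywhere. We write $P^\pi$ and $C^\pi$ for the limits, which exist by Theorem 2 below.

**Optimal policies.** A policy $\pi$ is *safest* if $P^\pi\ge P^\sigma$ for every policy $\sigma$. It is *S³P-optimal* if it is safest and $C^\pi\le C^\sigma$ for every safest $\sigma$.

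**An example.** Suppose that a state has two actions. Action `wait` stays in place and costs $1$. Action `go` costs $10$ and leads to the goal or to a dead end, each with probability $1/2$. Waiting once loses no goal probability, but waiting forever loses all of it. So it is not enough to choose actions that preserve the optimal goal probability. The cost iteration has to rule out endless waiting.

## Evaluating policies in finite horizon

We need only the stationary case of the original evaluation equations. They become linear when written for $W_n^\pi$.

**Theorem 1.** *For every policy $\pi$, we have $P_0^\pi=1_G$, $W_0^\pi=0$, and*

$$P^\pi_{n+1}=T_\pi P^\pi_n,\qquad W^\pi_{n+1}=R_\pi P^\pi_n+T_\pi W^\pi_n. \tag{1}$$

*Proof.* Condition on $s_1=s'$. The goal is then reached within $n$ more steps with probability $P^\pi_n(s')$. The first cost contributes $c(s,\pi(s),s')P^\pi_n(s')$ to the expectation, and the later costs contribute $W^\pi_n(s')$. Now average over $s'$. □

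## Solving S³Ps in infinite horizon

Goal probabilities converge because they are nondecreasing and bounded by $1$. In both evaluation and optimization, we use this convergence to control the costs.

### Policy evaluation

**Theorem 2.** *For arbitrary real costs and every policy $\pi$, the sequences $P^\pi_n$ and $C^\pi_n$ have finite limits. These satisfy $T_\pi P^\pi=P^\pi$ and*

$$P^\pi C^\pi=\sum_{t\ge0}T_\pi^tR_\pi P^\pi. \tag{2}$$

*Proof.* Goals are absorbing, so $P_1^\pi\ge P_0^\pi$. By (1), $P^\pi_n$ increases to a limit $P^\pi=T_\pi P^\pi\le1$. Unrolling (1) gives

$$W^\pi_n=\sum_{t<n}T_\pi^tR_\pi P^\pi_{n-1-t}. \tag{3}$$

To pass to the limit, put $d_t=P^\pi-P^\pi_t=T_\pi^td_0$. Since $d_t$ decreases to $0$ and $S$ is finite, $d_m\le d_0/2$ for some $m\ge1$. Applying $T_\pi^t$ gives $d_{t+m}\le d_t/2$, so $\sum_t d_t<\infty$.

Also $|R_\pi P_k^\pi|\le\bar c\,d_0$ for all $k$: the left side is zero on $G$, and elsewhere it is at most $\bar c\,T_\pi P^\pi=\bar c\,P^\pi$. Hence term $t$ of (3) is bounded in absolute value by $\bar c\,d_t$. By dominated convergence, $W_n^\pi$ tends to the series in (2), which is finite.

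Where $P^\pi(s)>0$, divide by $P_n^\pi(s)$ for large $n$. At the other states, $W_n^\pi(s)=C_n^\pi(s)=0$ for all $n$. □

For nonnegative costs, (2) follows at once from (3) by monotone convergence, with values in $[0,\infty]$. This is enough for Theorem 3, which therefore does not depend on the estimates involving $d_t$.

### Policy optimization

From now on, every transition from a non-goal state costs at least some $\underline c>0$. As the model is finite, this is exactly the original hypothesis of strictly positive costs.

The first iteration of `GPCI` is

$$P_0=1_G,\qquad P_{n+1}(s)=\max_{a\in app(s)}T_aP_n(s). \tag{4}$$

The update is monotone and $P_1\ge P_0$, so $P_n$ increases to a limit $P\le1$ with $P(s)=\max_aT_aP(s)$. By induction $P_n^\sigma\le P_n$, so $P^\sigma\le P$ for every policy $\sigma$. Call $a\in app(s)$ *safe at $s$* if $T_aP(s)=P(s)$. Every state has a safe action.

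The second iteration starts from $C_0=0$. It keeps $C_n(s)=0$ where $P(s)=0$, and elsewhere sets

$$C_{n+1}(s)=\min_{a\text{ safe at }s}\ \frac1{P(s)}\sum_{s'}T(s,a,s')P(s')\big[c(s,a,s')+C_n(s')\big]. \tag{5}$$

In terms of $W_n=PC_n$, this reads

$$W_0=0,\qquad W_{n+1}(s)=\min_{a\text{ safe at }s}\big(R_aP+T_aW_n\big)(s). \tag{6}$$

Equation (6) also holds where $P(s)=0$. All successors of such a state have $P=0$, so every action is safe and gives the value $0$.

The update (6) is monotone and $W_1\ge0$, so $W_n$ is nondecreasing in $n$. Each $W_n$ vanishes on $G$ and wherever $P=0$. The key step is to bound this sequence.

**Lemma 1.** *The sequence $W_n$ is bounded.*

*Proof.* By finiteness, there is $\delta>0$ such that

- $P(s)\ge\delta$ whenever $P(s)>0$, and
- $T_aP(s)\le P(s)-\delta$ whenever $a\in app(s)$ is not safe at $s$.

Fix $n$ and let $M=\max_sW_n(s)$. We claim that, for every $k\ge0$,

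$$W_n\le k\bar c+\frac M\delta\,(P-P_k). \tag{7}$$

For $k=0$, the right side is nonnegative, and it is at least $M$ at every non-goal state with $P>0$. At all other states $W_n=0$.

Assume (7) for $k$. Given $s$, choose $a$ with $P_{k+1}(s)=T_aP_k(s)$. If $a$ is not safe, then $P_{k+1}(s)\le T_aP(s)\le P(s)-\delta$. The right side of (7) for $k+1$ is then at least $M$ at $s$, as required. If $a$ is safe, then $T_a(P-P_k)(s)=(P-P_{k+1})(s)$, and (6) gives

$$W_n(s)\le W_{n+1}(s)\le\bar c+T_aW_n(s)\le(k+1)\bar c+\frac M\delta\,(P-P_{k+1})(s).$$

This proves (7). Now choose $N$, independently of $n$, with $P-P_N\le\delta/2$. Taking $k=N$ gives $M\le N\bar c+M/2$, so $M\le2N\bar c$. □

**Theorem 3.** *Suppose that all transitions from non-goal states have strictly positive costs. Then $P_n$ and $C_n$ converge to finite functions $P$ and $C$. Let $\pi$ be any* greedy *policy, meaning that wherever $P(s)>0$, the action $\pi(s)$ is a minimizer in (5) with $C$ in place of $C_n$. Then $\pi$ is S³P-optimal, $P^\pi=P$, and $C^\pi=C$.*

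*Proof.* We have seen that $P_n\to P$. By Lemma 1, $W_n$ increases to a finite limit $W$. Hence $C_n$ has a finite limit $C$, and $W=PC$.

*The policy $\pi$ is safest.* Being greedy, it satisfies $T_\pi P=P$ and $W=R_\pi P+T_\pi W$. Unrolling the latter equation and using $W\ge0$ gives

$$\sum_{t\ge0}T_\pi^tR_\pi P\le W. \tag{8}$$

We have $R_\pi P\ge\underline c\,(P-1_G)$: both sides vanish on $G$, and elsewhere $R_\pi P\ge\underline c\,T_\pi P=\underline c\,P$. Since $T_\pi^t(P-1_G)=P-P_t^\pi$, inequality (8) yields

$$\underline c\sum_{t\ge0}(P-P^\pi_t)\le W<\infty.$$

The terms are nonnegative, so they tend to zero, and $P^\pi=P$. As $P^\sigma\le P$ for all $\sigma$, the policy $\pi$ is safest.

*No safest policy is cheaper.* Let $\sigma$ be safest. Then $P^\sigma=P$, so $T_\sigma P=P$, and $\sigma$ uses only safe actions. By (6), $W_{n+1}\le R_\sigma P+T_\sigma W_n$, whence $W_n\le\sum_{t<n}T_\sigma^tR_\sigma P$. Letting $n\to\infty$ and using (2) and (8), we obtain

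$$PC^\pi=\sum_{t\ge0}T_\pi^tR_\pi P\ \le\ W\ \le\ \sum_{t\ge0}T_\sigma^tR_\sigma P=PC^\sigma.$$

Thus $C^\pi\le C\le C^\sigma$ where $P>0$, and all three vanish elsewhere. So $\pi$ is S³P-optimal, and taking $\sigma=\pi$ gives $C^\pi=C$. □

This completes the proof of the main theorem. The cost iteration also selects optimal policies after finitely many updates. Indeed, $W_n\to W$ and there are finitely many state-action pairs, so from some index $n_0$ on, every policy attaining the minima in (6) is greedy.

### Two complements

Neither of the following results is needed for Theorem 3. The first extends optimality to the larger class of competitors considered by Busatto-Gaston et al. (2023). For a randomized, history-dependent policy $\sigma$, define $P_n^\sigma$ and $W_n^\sigma$ as before, using the actions actually taken. Let $P^\sigma$ and $W^\sigma\in[0,\infty]$ be their increasing limits.

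**Proposition 1.** *For every such $\sigma$ and every state $s$, we have $P^\sigma(s)\le P(s)$. If $P^\sigma(s)=P(s)$, then $W^\sigma(s)\ge P(s)C(s)$.*

*Proof.* Let $\mathbb E$ average over the first action $a$ and the next state $s'$, and let $\sigma'$ be the continuation of $\sigma$ after this transition. From $P^\sigma_{n+1}(s)=\mathbb E\,P_n^{\sigma'}(s')$, induction gives $P_n^\sigma\le P_n$ for all $\sigma$. Hence

$$P^\sigma(s)=\mathbb E\,P^{\sigma'}(s')\le\mathbb E\,P(s')=\mathbb E\,T_aP(s)\le P(s).$$

If $P^\sigma(s)=P(s)$, then almost surely $P^{\sigma'}(s')=P(s')$ and $a$ is safe. We show $W^\sigma(s)\ge W_n(s)$ for all such pairs $(\sigma,s)$ by induction on $n$. The case $n=0$ is clear, and the step is

$$W^\sigma(s)=\mathbb E\big[c(s,a,s')P(s')+W^{\sigma'}(s')\big]\ge\mathbb E\,(R_aP+T_aW_n)(s)\ge W_{n+1}(s).$$

Now let $n\to\infty$. □

The second result makes precise the remark on convergence rates that follows the original theorem. Let $X=\{s\notin G:P(s)>0\}$. Both iterations are constant outside $X$, so assume $X\neq\emptyset$. The operator $T_\pi$ preserves the space of functions that vanish outside $X$, and acts on it as its $X\times X$ submatrix $Q_\pi$.

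**Proposition 2.** *Let $\rho$ be the largest spectral radius of $Q_\pi$ over greedy policies $\pi$. Then $\rho\le1-\underline c/\max C<1$. For every $\lambda>\rho$, both $P-P_n$ and $C-C_n$ are $O(\lambda^n)$.*

*Proof.* Work on $X$, and let $\pi$ be greedy. Then $W\ge\underline cP>0$ and

$$Q_\pi W\le W-\underline cP\le(1-\underline c/\max C)\,W.$$

This bounds $Q_\pi$ in the maximum norm weighted by $W$, and hence bounds its spectral radius. The rate for $P_n$ follows from $0\le P-P_n\le P-P_n^\pi=Q_\pi^nP$.

Put $e_n=\lambda^{-n}(W-W_n)\ge0$. For $n\ge n_0$, we have $e_{n+1}=\lambda^{-1}Q_{\pi_n}e_n$ for some greedy $\pi_n$. Fix $m\ge n_0$ and let $v=\max_{n_0\le n\le m}e_n$. Greedy actions can be chosen state by state, so some greedy $\pi$ maximizes $Q_\pi v$ at all states among greedy policies. Then $v\le e_{n_0}+\lambda^{-1}Q_\pi v$. Since $\lambda>\rho$, unrolling gives

$$e_m\le v\le\sum_{t\ge0}\lambda^{-t}Q_\pi^te_{n_0}<\infty.$$

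There are finitely many choices of $\pi$, so $e_m$ is bounded independently of $m$. Dividing by $P$ gives the rate for $C_n$. □

Each update takes $O(|S|\sum_s|app(s)|)$ arithmetic operations. As in ordinary value iteration, the number of updates needed for a given precision also depends on the probabilities and costs.

## Comparison with earlier proofs

A complete proof of Theorem 3 by reduction has four ingredients. The table shows what replaces each of them.

| Proof by reduction | Present proof |
|---|---|
| A theorem that the maximal goal probability is attained | A consequence of (8) |
| Construction of the conditioned MDP and of a policy that reaches its goal almost surely | Not needed |
| Correspondence of policies, path measures and costs between the two models | Identity (2), in the original model |
| The SSP theorem on finite values, convergence and greedy policies | Lemma 1 and two unrollings |

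One could shorten the reduction by replacing the SSP theorem with the theory of nonnegative costs (Strauch 1966). That theory allows infinite values, so one would still have to produce a safest policy and show that its goal cost is finite. Inequality (7) removes both tasks.

Several parts of our proof are classical. Monotone iteration and the unrolling argument come from positive and negative dynamic programming (Blackwell 1967; Strauch 1966; Puterman 1994, Chapter 7), where safe actions are known as *conserving*. Bounding the expected number of steps by the cost divided by $\underline c$ is also standard; see Hansen (2011). The halving step in Theorem 2 is a form of the usual geometric tail bound for finite chains.

Our contribution is inequality (7) and the order of argument that it permits. We know of no earlier occurrence of this inequality. It is related in spirit to the principle of Baldan et al. (2021) that a least fixed point admits no self-sustaining small decrease.

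## Conclusion

The optimality theorem for S³Ps rests on a dichotomy. An action chosen by the probability iteration is either safe, so that the cost iteration may use it too, or it leaves a probability error of at least $\delta$. Since that error tends to zero, the cost iterates are bounded. Positive costs then force every greedy policy to reach the goal with maximal probability, and unrolling the update shows that no equally safe policy is cheaper.
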